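# Oscillatory relaxation in directed small worlds of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field theory assigns a real spectrum to directed small-world networks, although their actual eigenvalues may be complex. Here we ask whether the slowest mode oscillates. For a ring of $N$ nodes with in-degree $k\le N/2$, rewired with a probability $q$ bounded away from one, the relevant parameter is $\kappa=qN^3/k^5$. If $\kappa\to0$ and $qkN\to\infty$, the second largest Laplacian eigenvalue is non-real with an explicit probability. For $k\ll N$ this probability is $1-\sqrt{(2-q)/(3-q)}+o(1)$, which does not vanish as $q\to0$. A similar formula holds for other well separated eigenvalue pairs outside the bulk. If instead $\kappa\to\infty$, $qk\ge\log N$ and $k$ exceeds a fixed power of $\log N$, the second largest eigenvalue is real with probability tending to one. Directed rewiring can therefore first create oscillations and then remove them.

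---

Interactions in neural, genetic and social networks are often directed, and many such networks are small worlds [1]. Close to synchrony or consensus, deviations typically obey $\dot x=\Lambda x$, where $\Lambda$ is the graph Laplacian. The nontrivial eigenvalue of largest real part sets the decay rate. If it is real, the decaying pattern approaches a fixed shape. If it is not, the pattern keeps oscillating.

Grabow, Grosskinsky and Timme [2] replaced the rewired network by an averaged circulant and obtained one spectral formula for undirected and directed networks (see also [3]). Their circulant is symmetric, so it predicts real, doubly degenerate eigenvalues, which they compared with the real parts of the actual ones. A directed perturbation can split such a pair along the real axis or across it. The mean field cannot tell which, and the question seems not to have been raised.

For undirected small worlds, the splitting of pairs [4], localization [5] and the limiting adjacency spectrum [6] have been studied. The closest rigorous work is that of Chakraborty and Luh [7] on undirected rings with a fixed fraction of edges deleted and no shortcuts. They found a localization transition of the leading adjacency eigenvectors at $k\asymp N^{3/5}$. All these spectra are real by symmetry. For non-symmetric matrices, localization is known to keep eigenvalues real in the Hatano–Nelson chain [8], and outliers of low-rank deformations are described by small random matrices [9]. Neither setting includes the rewired ring.

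In this Letter we compute the probability that a well separated mean field pair leaves the real axis (Theorem 1), and show that this decides the behavior of the slowest mode at weak randomness (Theorem 2). We then prove that, for sufficiently large degrees, stronger randomness makes the slowest mode real again (Theorem 3). Both regimes rest on one second-moment bound for characteristic polynomials.

Let the nodes be $\mathbb Z_N$ and let $k\le N/2$ be even. Write $S_1=\{\pm1,\dots,\pm k/2\}$, and let $S_2$ consist of the other $n=N-1-k$ nonzero residues. Initially node $i$ receives an edge from each node of $i+S_1$. As in [2], every tail is first cut independently with probability $q$. If $m_i$ edges into $i$ were cut, their tails are then attached to a uniformly random $m_i$-subset of the $n+m_i$ nodes that create neither a double edge nor a self-loop. This is done independently for each $i$.

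Set $A_{ij}=1$ if $j$ sends an edge to $i$, and $A_{ij}=0$ otherwise. The rows of $A$ are independent and $\Lambda=A-kI$, so we work with $A$. Its eigenvalues lie in $|z|\le k$. One equals $k$, with eigenvector $\mathbf 1$, and we call the other $N-1$ nontrivial. Let $P_{\rm osc}$ be the probability that some nontrivial eigenvalue of maximal real part is non-real.

Throughout, $N\to\infty$, the parameters $k,q$ may depend on $N$, and $0<q\le q_*$ for a fixed $q_*<1$. Constants $c,C$ and those implied by $\lesssim,\asymp$ may depend on $q_*$. "With high probability" (w.h.p.) means with probability tending to one. We use the scales

$$M=qkN,\qquad g=\sqrt{qk/N},\qquad \Delta=k^3/N^2,\qquad \kappa=g^2/\Delta^2=qN^3/k^5. \tag{1}$$

Here $M$ is the mean number of rewired edges, $g$ is the size of the random coupling between Fourier modes, and $\Delta$ is the order of the spacing of the slowest mean field levels.

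Put $p(m)=m/(n+m)$. The matrix $\mathbb EA$ is circulant, with weight $\alpha_2=\mathbb Ep(m_i)$ on $S_2$ and $\alpha_1=1-n\alpha_2/k$ on $S_1$. Replacing $\mathbb Ep(m_i)$ by $p(qk)$ gives exactly the weights of [2]. Concavity of $p$ yields $\alpha_1-\alpha_2\ge(1-q)n/(n+qk)\ge c$. The eigenvalues of $\mathbb EA$, indexed modulo $N$, are $a_0=k$ and

$$a_l=a_{-l}=(\alpha_1-\alpha_2)D_l-\alpha_1,\qquad D_l=\sum_{|r|\le k/2}\cos\frac{2\pi lr}N=\frac{\sin((k+1)\pi l/N)}{\sin(\pi l/N)}. \tag{2}$$

For $|l|\le N/2$ we have $|D_l|\le\min\{k+1,N/(2|l|)\}$, so $\sum_l|a_l|\lesssim N\log k$. For large $k$, $0\le l\le N/(2k)$ and $l<l'\le N/2$,

$$D_l-D_{l'}\gtrsim\begin{cases}\Delta\,(l'^2-l^2),& l'\le N/k,\\ k,& l'>N/k.\end{cases} \tag{3}$$

In the first case the difference is $2\sum_r\sin\frac{\pi(l'+l)r}N\sin\frac{\pi(l'-l)r}N$, with all angles at most $3\pi/4$ in modulus. In the second, $D_{l'}<k/2$ while $D_l\ge\cot(\pi/2k)\sim2k/\pi$. The bound (3) also holds for $a_l-a_{l'}$, since $a_0$ is at least the value that (2) would give.

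***When does a mean field pair leave the real axis?*** Put $d=k/N$, $\omega=n/(n+qk)$ and $s_j=\sin(\pi jdl)/(\pi jdl)$. Define

$$\begin{aligned}u&=(1-q\omega)(1-s_2)+\omega\Big[1+\frac{d\,s_2}{1-d}\Big],\\ v&=(1-q\omega)(1-s_1^2)+\omega\Big[1+\frac{(1-q)\omega^2+1-\omega-d^2}{(1-d)^2}\,s_1^2\Big],\\ \Phi_l&=1-\sqrt{\frac v{u+v}} .\end{aligned} \tag{4}$$

**Theorem 1.** *Suppose that $M\to\infty$ and $qN/k^3\to0$. Let $l=l(N)$ satisfy $0<l<N/2$, $\liminf|a_l|/k>0$ and*

$$\varepsilon_l:=\frac gk\sum_{l'\ne\pm l}\frac{|a_{l'}|}{|a_l-a_{l'}|}\to0. \tag{5}$$

*Then the two eigenvalues of $A$ nearest to $a_l$ lie at distance $O(g)$ from it, in probability. They form a non-real conjugate pair with probability $\Phi_l+o(1)$, and are real and distinct with probability $1-\Phi_l+o(1)$.*

For $k=o(N)$ the formula reduces to

$$\Phi_l=1-\sqrt{\frac{2-q}{4-2q-(1-q)s_2}}+o(1). \tag{6}$$

Formally setting $q=1$ gives $1-1/\sqrt2$, the value for a real $2\times2$ matrix with independent standard Gaussian entries [10].

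To prove the theorem we first compute the covariance of a row of $X=A-\mathbb EA$. Let $\langle\cdot\rangle_j$ and $\operatorname{var}_j$ denote mean and variance under the uniform distribution on $S_j$. The row $(A_{0r})_r$ sums to $k$, and its law is invariant under permutations within $S_1$ and within $S_2$. Hence, for any complex function $f$,

$$\mathbb E\Big|\sum_rX_{0r}f(r)\Big|^2=\gamma_1\operatorname{var}_1f+\gamma_2\operatorname{var}_2f+\gamma_3|\langle f\rangle_1-\langle f\rangle_2|^2. \tag{7}$$

For $j=1,2$, the coefficient is $\gamma_j=|S_j|\,\mathbb P(A_{0r}=0,A_{0r'}=1)$ with distinct $r,r'\in S_j$. The coefficient $\gamma_3$ is the variance of the number of tails in $S_2$, which is hypergeometric given $m=m_0$. Thus

$$\gamma_2=\mathbb E\frac{mn^2}{(n+m)(n+m-1)},\qquad \gamma_3=\mathbb E\frac{m^2n^2}{(n+m)^2(n+m-1)}+\operatorname{Var}\big(np(m)\big).$$

The function $np(m)$ is 1-Lipschitz, so $\gamma_1,\gamma_2\le qk$ and $\gamma_3\le2qk$. It follows that

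$$\mathbb E\Big|\sum_jX_{ij}f(j)\Big|^2\le\sum_j\sigma_{ij}|f(j)|^2, \tag{8}$$

where $\sigma_{ii}=0$, $\sigma_{ij}=5q$ for $j-i\in S_1$, and $\sigma_{ij}=5qk/n$ for $j-i\in S_2$.

For the asymptotics, note that $m=qk+o(N)$ in probability, also after conditioning on one or two given edges being cut. One given ring edge is therefore absent with probability $q(\omega+o(1))$, and two are absent with probability $q^2(\omega^2+o(1))$. Moreover $\mathbb E[mf(m)]=qk\,\mathbb E[f(m)\mid\text{a given edge is cut}]$, and

$$np(m)=np(qk)+\omega^2(m-qk)+O\big((m-qk)^2/N\big),$$

where the remainder has second moment $o(qk)$. Together these give

$$\frac{(\gamma_1,\gamma_2,\gamma_3)}{qk}=\Big(\omega(1-q\omega),\ \omega^2,\ \omega^2\big[(1-q)\omega^2+1-\omega\big]\Big)+o(1). \tag{9}$$

The following bound controls all orders of perturbation theory at once. It extends the orthogonal expansion in principal minors that Bordenave, Chafaï and García-Zelada [11] used for matrices with i.i.d. entries. We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

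**Lemma.** *Let $R$ be a deterministic complex matrix.*

*(a) Let $W$ have independent centered real rows that satisfy (8) with all $\sigma_{ij}$ equal to $\sigma$. If $\sigma\|R\|_{\rm HS}^2\le1/2$, then*

$$\mathbb E|\det(I-WR)-1|^2\le2\sigma\|R\|_{\rm HS}^2 .$$

*(b) Let $R=\chi I+R'$ with $R'$ circulant, and put $\tau=g\|R'\|_1$. If $\tau^2/N+qk|\chi|^2$ is below a small constant, then*

$$\mathbb E|\det(I-XR)-1|^2\le\exp\big[C(\tau^2+\tau^4/M+qM|\chi|^4)\big]-1 .$$

*Proof.* Expand $\det(I-XR)=\sum_J(-1)^{|J|}\det(XR)_{J,J}$. The term $J$ is linear in each row of $X$ indexed by $J$ and does not depend on the other rows. Distinct terms are thus orthogonal.

Replace the rows, one at a time, by rows with independent centered entries of variances $\sigma_{ij}$. By (8), the second moment of each term can only increase. Distinct monomials are then orthogonal, so

$$\mathbb E|\det(I-XR)-1|^2\le\sum_{J\ne\emptyset}\ \sum_{f:J\to\mathbb Z_N\text{ injective}}|\det R_{f(J),J}|^2\prod_{i\in J}\sigma_{if(i)}. \tag{10}$$

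The same holds for $W$. In case (a), the Cauchy–Binet formula shows that the sets of size $j$ contribute $j!\,\sigma^j$ times the $j$th elementary symmetric function of the eigenvalues of $R^*R$. This is at most $(\sigma\|R\|_{\rm HS}^2)^j$, which proves (a).

In case (b), put $\rho=\|R'\|_1/N=\tau/\sqrt M$ and $\bar\rho=\rho+|\chi|$. By Fourier expansion, $R'_{ij}=\langle x_i,y_j\rangle$ for vectors $x_i,y_j$ of norm $\sqrt\rho$. The Gram–Hadamard inequality bounds every $j\times j$ minor of $R'$ by $\rho^j$. Expanding in $\chi$ gives

$$|\det R_{f(J),J}|\le\bar\rho^{\,|J\cap f(J)|}\rho^{|J\setminus f(J)|}.$$

The graph of $f$ consists of disjoint paths and cycles, and $J\setminus f(J)$ is the set of starting points of the paths. The matrix $(\sigma_{ij})$ has row sums $\nu=10qk$, entries $O(q)$ and zero diagonal. Paths with $j\ge1$ edges therefore have total weight at most $N\nu^j\rho^2\bar\rho^{2j-2}$. Cycles need $j\ge2$ edges and have total weight at most $CNq\nu^{j-1}\bar\rho^{2j}$.

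Since $\nu\bar\rho^2\le1/2$, these weights sum to at most $CM(\rho^2+q\bar\rho^4)$. The sum over all families of paths and cycles, including the empty family, is at most the exponential of this quantity. ∎

*Proof of Theorem 1.* The hypotheses imply $k\to\infty$ and $l=O(N/k)$. They also imply $\min_{l'\ne\pm l}|a_l-a_{l'}|/g\to\infty$: use (5) when $|a_{l'}|\ge|a_l|/2$, and $|a_l|\gg g$ otherwise.

Fix $r_0\ge1$ and let $z=a_l+gw$ with $|w|=r_0$. Split $(z-\mathbb EA)^{-1}=R_1+R_2$, where $R_1$ is the projection on the modes $\pm l$ divided by $gw$. Set

$$F(t)=\det\big(I-X(R_1+tR_2)\big).$$

We apply Lemma (b) with $\chi=t/z$. The eigenvalues of $R'$ are $1/(gw)-t/z$, twice, and $ta_{l'}/[z(z-a_{l'})]$ for $l'\ne\pm l$. On any fixed circle $|t|=r_1>1$, we thus have $\tau\le2+o(1)$ by (5), and $qM|\chi|^4=O(q^2N/k^3)\to0$. So $\limsup\mathbb E|F(t)|^2\le C$, with $C$ independent of $r_1$. Parseval's identity and the Cauchy–Schwarz inequality give

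$$\limsup\mathbb E|F(1)-F(0)|^2\le C/(r_1^2-1),$$

uniformly on $|w|=r_0$. As $r_1$ is arbitrary, the limit is zero.

Let $\hat X$ be the compression of $X$ to the modes $\pm l$. Then

$$w^2F(0)=\det(w-\hat X/g),\qquad w^2F(1)=\frac{\det(z-A)}{g^2\prod_{l'\ne\pm l}(z-a_{l'})}. \tag{11}$$

Both functions are holomorphic for $|w|\le r_0$. By Cauchy's formula, their difference tends to zero in probability, locally uniformly in $w$.

Put $\theta=2\pi l/N$ and $Z_j=\sum_rX_{j,j+r}e^{\mathrm i\theta r}$. The $Z_j$ are i.i.d., and

$$\frac{\hat X}g=\begin{pmatrix}\xi_0&\bar\xi_2\\ \xi_2&\bar\xi_0\end{pmatrix},\qquad \xi_0=\frac1{\sqrt M}\sum_jZ_j,\qquad \xi_2=\frac1{\sqrt M}\sum_je^{2\mathrm i\theta j}Z_j .$$

The eigenvalues of this matrix are $\operatorname{Re}\xi_0\pm\sqrt{|\xi_2|^2-(\operatorname{Im}\xi_0)^2}$.

We next bound the fourth moment of $Z_0$. Given the cuts, its centered fourth moment is $O(m_0^2)$, because sampling without replacement is dominated in convex order by sampling with replacement [12]. Up to an additive constant, its conditional mean is $(1-p(m_0))\sum_{r\text{ uncut}}e^{\mathrm i\theta r}-p(m_0)$. Changing one cut changes this by $O(1)$, so its $k$ martingale increments have conditional second and fourth moments $O(q)$. The Burkholder–Rosenthal inequality [13] yields $\mathbb E|Z_0|^4\lesssim qk+(qk)^2$.

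The Lyapunov ratio is thus $O(1/M+1/N)$. Along any subsequence on which the covariances converge, $(\xi_0,\xi_2)$ has a Gaussian limit. Since $0<4l<N$, we have $\sum_je^{2\mathrm i\theta j}=\sum_je^{4\mathrm i\theta j}=0$. In the limit, $\xi_2$ is therefore rotation invariant and independent of $\xi_0$.

For $j=1,2$, the averages of $e^{\mathrm ij\theta r}$ over $S_1$ and $S_2$ are $s_j+o(1)$ and $-ds_j/(1-d)+o(1)$. Equations (7) and (9) then give

$$\mathbb E|\xi_2|^2=\omega v+o(1),\qquad 2\,\mathbb E(\operatorname{Im}\xi_0)^2=\omega u+o(1).$$

Both are bounded away from zero by the $\gamma_2$ term, since $|ds_j/(1-d)|\le2/\pi$. In the limit $|\xi_2|^2$ is exponentially distributed. The two limiting eigenvalues are thus almost surely distinct, and they are real with probability

$$\mathbb E\exp\big[-(\operatorname{Im}\xi_0)^2/(\omega v)\big]=(1+u/v)^{-1/2}.$$

By (11) and Hurwitz's theorem, the eigenvalues of $(A-a_l)/g$ converge locally in law to these two points. Non-real limits come from non-real eigenvalues. Simple real limits come from real eigenvalues, because the spectrum of $A$ is invariant under conjugation. ∎

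For $M\to\infty$, the hypotheses of Theorem 1 hold whenever

$$1\le l\le N/(2k)\qquad\text{and}\qquad\sqrt\kappa\,\log(2l)/l\to0. \tag{12}$$

Indeed, $qN/k^3=\kappa k^2/N^2\to0$ and $a_l\gtrsim k$, and (3) gives

$$\varepsilon_l\lesssim\sqrt\kappa\,\frac{\log 2l}l+\sqrt\kappa\,\frac kN\log k .$$

For $k\le\sqrt N$, the second term is at most a constant times the first. For $k>\sqrt N$, it is $O(N^{-1/4}\log N)$.

***Does the slowest mode oscillate?*** To answer this we must also exclude that other eigenvalues overtake the pair $l=1$.

**Theorem 2.** *If $M\to\infty$ and $\kappa\to0$, then $P_{\rm osc}=\Phi_1+o(1)$. If in addition $k=o(N)$, then*

$$P_{\rm osc}=1-\sqrt{\frac{2-q}{3-q}}+o(1). \tag{13}$$

We use the following construction twice. Given $x_0>0$ and $0<\delta\le k$, let $\Gamma$ be the boundary of the half-disk $\{\operatorname{Re}z>x_0,\ |z-x_0|<2k\}$. Every eigenvalue of $A$ with real part at least $x_0$ lies inside or on $\Gamma$.

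Cover $\Gamma$ by disks with centers $z\in\Gamma$ and radii $(\delta+|z-x_0|)/100$, using $O(1)$ disks at each scale $\delta+|z-x_0|\asymp2^j\delta$, where $0\le j\lesssim\log(2k/\delta)$. Let $\mathcal D_j$ be the union of the disks at scale $j$, with their radii doubled. For a random function $h$ holomorphic on these sets, the sub-mean value inequality gives

$$\mathbb E\sup_\Gamma|h-1|^2\lesssim\sum_j\sup_{z\in\mathcal D_j}\mathbb E|h(z)-1|^2. \tag{14}$$

*Proof of Theorem 2.* Take $\delta=c\Delta$ and $x_0=a_1-\delta$. By (3), we can choose $c$ so that $2\delta\le a_1$ and $2\delta\le a_1-a_l$ for all $2\le|l|\le N/2$. Let

$$h(z)=\frac{\det(z-A)}{\det(z-\mathbb EA)}=\det\big(I-X(z-\mathbb EA)^{-1}\big).$$

On $\mathcal D_j$ we have $|z|\gtrsim k$. With $\chi=1/z$, the bound (3) gives

$$\|R'\|_1=\sum_l\frac{|a_l|}{|z||z-a_l|}\lesssim\sum_{l\ge0}\frac1{\Delta(2^j+l^2)}+\frac{N\log k}{k^2}\lesssim\frac{2^{-j/2}}\Delta+\frac{N\log k}{k^2}.$$

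Lemma (b) and (14) yield

$$\mathbb E\sup_\Gamma|h-1|^2\lesssim\kappa+\kappa\,(k/N)^2\log^2k\,\log(N/k).$$

This is $O(\kappa)$ for $k\le\sqrt N$, and $O(\kappa+N^{-1/2}\log^3N)$ otherwise. By Rouché's theorem, w.h.p. $A$ has exactly three eigenvalues with real part at least $x_0$, as $\mathbb EA$ does. One of them is $k$. Since $g\ll\Delta\lesssim k-a_1$, the other two are w.h.p. the pair of Theorem 1, which applies by (12). ∎

***What happens when the randomness exceeds the level spacing?*** For $\kappa\to\infty$, the non-symmetric couplings mix many Fourier modes, which might suggest that oscillations become typical. The opposite is true for the slowest mode.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. If $\kappa\to\infty$, $qk\ge\log N$ and $k\ge(\log N)^{C_0}$, then w.h.p. the nontrivial eigenvalue of maximal real part is unique, simple and real. In particular $P_{\rm osc}\to0$.*

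The proof shows that the cuts create one isolated real level, which the shortcuts are too weak to merge with another. Steps 2 and 3 follow the route taken in [7] for symmetric matrices: a Schur complement, a coupling to white noise, and the results of Dumaz and Labbé [14]. Here we must also control the asymmetry, the trivial mode and the shortcuts.

We write $U\prec V$ if $U\le(\log N)^CV$ for an absolute $C$ and large $N$, w.h.p. when $U$ is random. We choose $C_0$ so large that every quantity below that is $\prec k^{-1/18}$ is $o(1/\log N)$. Note that $k=o(N^{3/5})$. Since $qk\ge\log N$, Chernoff's bound gives $\max_im_i\lesssim qk$, both w.h.p. and in expectation.

*Step 1: separating the shortcuts.* Let $B^0$ be the adjacency matrix of the uncut edges, let $p_i=p(m_i)$, and put $B_{ij}=(1-p_i)B^0_{ij}-p_i\delta_{ij}$. Then

$$A=B+(p_i)_i\mathbf 1^{\mathsf T}+W,\qquad W=A-\mathbb E[A\mid\text{cuts}].$$

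Given the cuts, the rows of $W$ satisfy the hypothesis of Lemma (a) with $\sigma=\max_ip_i$, and $\sigma\lesssim g^2$ w.h.p. Let $\Pi$ be the orthogonal projection on $\mathbf 1^\perp$. The nontrivial eigenvalues of $A$ are those of $\Pi A\Pi=\Pi(B+W)\Pi$ on $\mathbf 1^\perp$.

Write $B=T+Y$ with $T=\mathbb EB$. The symmetric circulant $T$ has weight $\alpha\asymp1$ on $S_1$ and weight zero on $S_2$. Its eigenvalues satisfy $ck\le t_0\le(1-q)k$ and

$$t_0-t_l=\alpha(D_0-D_l)=\beta\theta_l^2\big(1+O(k^2\theta_l^2)\big),\qquad\theta_l=2\pi l/N,\quad\beta\asymp k^3. \tag{15}$$

The rows $y_i$ of $Y$ are independent, centered and supported on $J_i=\{i\}\cup(i+S_1)$. They satisfy

$$\mathbb E|y_i\cdot f|^2\lesssim q\sum_{j\in J_i}|f(j)|^2,\qquad\mathbb E\max_i\|y_i\|^2\lesssim qk. \tag{16}$$

The first bound follows from the Efron–Stein inequality, because changing the cut at $j$ changes $y_i\cdot f$ by at most $|f(j)|+n^{-1}\sum_{J_i}|f|$. The second follows from $\|y_i\|^2\lesssim m_i+qk$.

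The row sums of $Y$ are $V_i=-N(p_i-\mathbb Ep_i)$. As $Np(m)$ is bi-Lipschitz on $[0,k]$, these i.i.d. variables have variance $\sigma_V^2\asymp qk$, and $V_i/\sigma_V$ has a uniformly bounded exponential moment. Define a length $\ell$ and an eigenvalue scale $E_0$ by $E_0=\beta/\ell^2=\sigma_V/\sqrt\ell$, and put $L=N/\ell$. Then

$$\ell\asymp(k^5/q)^{1/3},\qquad E_0\asymp(q^2/k)^{1/3},\qquad L\asymp\kappa^{1/3}\to\infty,\qquad g^2\asymp E_0^2/L. \tag{17}$$

*Step 2: reduction to a nearly self-adjoint operator.* Let $\eta=k^{-1/36}$. Let $P$ project on the modes with $0<|\theta_l|\le\eta/k$, and put $Q=\Pi-P$. The coordinate vectors satisfy $\|Pe_i\|^2\le1/k$. Define

$$\Omega=\{z:\ |\arg(z-t_0)|\le3\pi/4,\ |z-t_0|\le3k\}.$$

Let $R=R(z)$ be the inverse of $z-T$ on the range of $Q$, extended by zero. By (3), on a $c\eta^2k$-neighborhood of $\Omega$ we have $|z|\gtrsim k$ and $\|R\|\lesssim1/(\eta^2k)$.

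We use the following inequality [15]. If $\Xi_i$ are independent centered matrices whose dimensions are polynomial in $N$, their sum $\Xi$ satisfies

$$\mathbb E\|\Xi\|^2\prec\|\mathbb E\,\Xi\Xi^*\|+\|\mathbb E\,\Xi^*\Xi\|+\mathbb E\max_i\|\Xi_i\|^2. \tag{18}$$

Let $Y_J$ keep only the rows of $Y$ in a set $J$. Applying (16) and (18) to the summands $e_iy_i^{\mathsf T}$ and $Pe_iy_i^{\mathsf T}G$, for a deterministic matrix $G$, gives

$$\mathbb E\|Y_J\|^2\prec qk,\qquad\mathbb E\|PY_JG\|^2\prec q\Big(\|G\|^2+\max_i\|1_{J_i}G\|_{\rm HS}^2\Big). \tag{19}$$

To bound the second-order term, we average over all subsets $J$ and write

$$YRY=4\operatorname{avg}_J\,Y_JRY_{J^c}+\operatorname{diag}(y_i^{\mathsf T}Re_i)\,Y. \tag{20}$$

Take $G=RY_{J^c}P$, which is independent of $Y_J$. Then $\mathbb E\|G\|^2\prec qk\|R\|^2$ by (19). For each $i$, (16) gives

$$\mathbb E\|1_{J_i}G\|_{\rm HS}^2\le\sum_j\|1_{J_i}Re_j\|^2\,\mathbb E\|Py_j\|^2\lesssim qk\|R\|^2 .$$

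Regard each $1_{J_i}G$ as one column vector, and apply (18) to the block-diagonal matrix formed from these columns. Its $j$th summand has norm at most $\|R\|\|y_j\|$, so $\mathbb E\max_i\|1_{J_i}G\|_{\rm HS}^2\prec qk\|R\|^2$. Using (19) conditionally on $Y_{J^c}$, we obtain

$$\mathbb E\|PY_JRY_{J^c}P\|\prec\eta^{-2}qk^{-1/2}.$$

By Cauchy's formula on the boundary of the neighborhood, the same bound holds for the supremum over $\Omega$, with another factor $\eta^{-2}$.

For the last term in (20), use $zR=I+(Q-I)+RT$. We have $\|(Q-I)e_i\|\lesssim k^{-1/2}$, $\|Te_i\|\lesssim k^{1/2}$ and $\max_i|Y_{ii}|\prec q$. Hence $\max_i|y_i^{\mathsf T}Re_i|\prec\eta^{-2}\sqrt q/k$ on $\Omega$, and this term has norm $\prec\eta^{-2}qk^{-1/2}$.

Since $\|R\|\|Y\|\prec\eta^{-2}k^{-1/2}$, the inverse $\tilde R=\sum_{j\ge0}R(YR)^j$ of $z-QBQ$ on the range of $Q$ exists throughout $\Omega$. The terms $j\ge1$ contribute $O(\|Y\|^3\|R\|^2)$ to $Y\tilde RY$. Altogether,

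$$\sup_\Omega\|PY\tilde RYP\|\prec\eta^{-4}qk^{-1/2}\lesssim\eta^2E_0. \tag{21}$$

We turn to $PBP$. Identify a function $f$ on the circle $\mathbb R/L\mathbb Z$ with the vector $(\ell^{-1/2}f(j/\ell))_j$. This identifies the range of $P$ isometrically with the space $\mathcal P$ of trigonometric polynomials whose frequencies are nonzero and at most $K=\eta\ell/k$ in modulus. Note that $K\ge\sqrt k$.

Let $V=\operatorname{diag}(V_i)$, and let $\nabla$ be the forward difference. Summation by parts gives $Y-V=Y'\nabla$, where row $i$ of $Y'$ arises from $y_i$ by a deterministic map on $\mathbb C^{J_i}$ of norm at most $k$. So $Y'/k$ also satisfies (16), and (19) gives $\|PY'P\|\prec k\sqrt q$. For $f,h\in\mathcal P$ we have $\nabla f=P\nabla f$ and $\|\nabla f\|\le\|f'\|/\ell$. Thus

$$E_0^{-1}|\langle h,(Y-V)f\rangle|\prec\sqrt{k/\ell}\,\|h\|\|f'\|\lesssim k^{-1/3}\|h\|\|f'\|. \tag{22}$$

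Sakhanenko's theorem [16] concerns $N$ independent centered variables $\xi$ of unit variance with $\lambda\mathbb E|\xi|^3e^{\lambda|\xi|}\le1$. It couples them to independent standard Gaussians so that the maximal difference $\Theta$ of partial sums obeys $\mathbb Ee^{c\lambda\Theta}\le1+\lambda\sqrt N$, with $c$ absolute. It applies to $V_i/\sigma_V$ with constant $\lambda$. We obtain a standard Brownian motion $b$, conditionally independent of $W$ given the cuts, such that

$$\sup_{0\le x\le L}\Big|\frac1{\sigma_V\sqrt\ell}\sum_{1\le j\le\ell x}V_j-b(x)\Big|\prec\ell^{-1/2}.$$

Integration by parts gives

$$\Big|E_0^{-1}\langle h,Vf\rangle-\int_0^L\bar hf\,db\Big|\prec\ell^{-1/2}\|h\|_{H^1}\|f\|_{H^1}. \tag{23}$$

Let $H$ be the self-adjoint periodic operator with quadratic form $H[f]=-\|f'\|^2+\int|f|^2db$. Let $H_P$ be defined by restricting this form to $\mathcal P$. Put $\mathcal S=(1-\partial_x^2)^{1/2}$ on $\mathcal P$, and $\zeta=(z-t_0)/E_0$. By (15) and (21)–(23), the Schur complement $\Sigma(z)=z-PBP-PY\tilde RYP$ satisfies

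$$\Sigma(z)=E_0\big(\zeta-H_P-\mathcal E(z)\big),\qquad\sup_\Omega\|\mathcal S^{-1}\mathcal E\mathcal S^{-1}\|\prec\eta^2, \tag{24}$$

with $\mathcal E$ holomorphic.

*Step 3: the top eigenvalue of $H_P$ is isolated.* Dumaz and Labbé [14, Theorems 1 and 4] treat the same operator on $[0,L]$ with Dirichlet or Neumann conditions. There is a deterministic $\mu\sim(\frac38\log L)^{2/3}$ such that, for its decreasing eigenvalues $\mu_j$, the variables $4\sqrt\mu(\mu-\mu_j)$ converge jointly in law to the ordered points of a Poisson process of intensity $e^xdx$. The rescaled differences between the two boundary conditions tend to zero in probability.

By the min–max principle, the periodic eigenvalues lie between the Dirichlet and Neumann ones. So for $H$, w.h.p.,

$$|\mu_1-\mu|\le1,\qquad\mu_1-\mu_2\ge1/\mu. \tag{25}$$

We transfer this gap to $\mathcal P$. For $s\le1$, divide the circle into equal cells $\mathcal C$ of length between $s$ and $2s$. Let $o_{\mathcal C}$ be the oscillation of $b$ on $\mathcal C$. Integration by parts gives

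$$\Big|\int_{\mathcal C}f\,db\Big|\le o_{\mathcal C}\int_{\mathcal C}\big(|f|/s+2|f'|\big). \tag{26}$$

Take $s=1$, and let $U$ be the step function equal to $1+9o_{\mathcal C}^2$ on $\mathcal C$. Applying (26) to $|f|^2$ yields

$$H[f]\le-\tfrac12\|f'\|^2+\int U|f|^2. \tag{27}$$

The values of $U$ have exponential tails. Hence w.h.p. $U_{\max}\lesssim\log L$, and the set $\mathcal B=\{U>\mu/4\}$ has measure $|\mathcal B|\le Le^{-c\mu}$. It is nonempty by (25) and (27). The factor $e^{-c\mu}$ is smaller than every fixed power of $1/\log L$.

Let $\varphi$ be the real normalized top eigenfunction of $H$, and let $w=\operatorname{dist}(\cdot,\mathcal B)$. Following Agmon's method, we test the eigenvalue equation against $e^{2w}\varphi$. With $|w'|\le1$ and (27), this gives

$$(\mu_1-1)\|e^w\varphi\|^2\le H[e^w\varphi]\le\tfrac\mu4\|e^w\varphi\|^2+U_{\max}.$$

So $\|e^w\varphi\|^2\le U_{\max}$. Since $\int e^{-2w}\le2|\mathcal B|$, the Cauchy–Schwarz inequality shows that the mean value $\varphi_0$ of $\varphi$ satisfies $L\varphi_0^2\le2U_{\max}e^{-c\mu}$.

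Consider the nonnegative form $\mathcal Q[f]=\mu_1\|f\|^2-H[f]$, which vanishes at $\varphi$. On the constant function $\varphi_0$ it equals $\varphi_0^2(\mu_1L-b(L))$, which is $o(1/\mu)$ w.h.p.

Let $\varphi_K$ be the projection of $\varphi$ on frequencies of modulus at most $K$. By (27), $\|\varphi'\|^2\le2U_{\max}\prec1$, so $\|\varphi-\varphi_K\|\prec1/K$. Thus $\varphi^2-\varphi_K^2$ has $L^1$ norm $\prec1/K$, and its derivative has $L^1$ norm $\prec1$. Apply (26) with $s=1/K$, for which $\max o_{\mathcal C}\prec K^{-1/2}$. Since the projection increases neither $\|\varphi\|$ nor $\|\varphi'\|$,

$$\mathcal Q[\varphi_K]\le\Big|\int(\varphi^2-\varphi_K^2)\,db\Big|\prec K^{-1/2}.$$

The trial function $\varphi_K-\varphi_0\in\mathcal P$ therefore has norm $1-o(1)$, and $\mathcal Q[\varphi_K-\varphi_0]\le2\mathcal Q[\varphi_K]+2\mathcal Q[\varphi_0]=o(1/\mu)$. Let $\nu_1\ge\nu_2\ge\dots$ be the eigenvalues of $H_P$. The min–max principle gives $\nu_1\ge\mu_1-o(1/\mu)$ and $\nu_j\le\mu_j$. Hence w.h.p.

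$$|\nu_1-\mu|\le2,\qquad\nu_1-\nu_2\ge1/(2\mu). \tag{28}$$

*Step 4: the resolvent without shortcuts.* Fix cuts and a path $b$ for which all the preceding estimates hold. Use the contour $\Gamma$ with $\delta=E_0/(4\mu)$ and $x_0=t_0+E_0\nu_1-\delta$. The half-disk and the $O(\log N)$ sets $\mathcal D_j$ lie in $\Omega$. Put $\rho_j=2^j/\mu$. On $\mathcal D_j$, (28) implies

$$|\zeta-\nu_i|\gtrsim\rho_j\ \text{ for all }i,\qquad|\zeta-\nu_i|\gtrsim\rho_j+\mu/2-\nu_i\ \text{ if }\nu_i\le\mu/4. \tag{29}$$

Impose Neumann conditions on each cell in (27). This bounds $\nu_i$ from above by the $i$th largest of the numbers $U|_{\mathcal C}-m^2$, where $\mathcal C$ runs over the cells and $m=0,1,2,\dots$. At most $|\mathcal B|(1+\sqrt{U_{\max}})$ of these numbers exceed $\mu/4$. We use the first bound in (29) for these indices and the second for the rest. Then $G=(\zeta-H_P)^{-1}$ satisfies

$$\frac{\|G\|_{\rm HS}^2}L\lesssim\frac{e^{-c\mu}\sqrt{\log L}}{\rho_j^2}+\sum_{m\ge0}\frac1{(\rho_j+\mu+m^2)^2}\lesssim\frac{e^{-c\mu}\sqrt{\log L}}{\rho_j^2}+\frac1{(\rho_j+\mu)^{3/2}}. \tag{30}$$

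Summed over $j$, the right side is $O(\mu^2e^{-c\mu}\sqrt{\log L}+\mu^{-3/2}\log\mu)=o(1)$.

By (27), $\mathcal S^2\le2(U_{\max}+1-H_P)$. Together with (29), this gives

$$\|\mathcal SG\mathcal S\|\le2\max_i\frac{U_{\max}+1-\nu_i}{|\zeta-\nu_i|}\prec1 .$$

By (24) and a Neumann series, $\zeta-H_P-t\mathcal E$ is invertible on every $\mathcal D_j$ for $0\le t\le1$. Its inverse has the form $G+\mathcal S^{-1}\mathcal F\mathcal S^{-1}$ with $\|\mathcal F\|\prec\eta^2$. Since $\|\mathcal S^{-1}\|\le1$ and $\|\mathcal S^{-1}\|_{\rm HS}^2\lesssim L$, the correction has squared Hilbert–Schmidt norm $\prec\eta^4L$.

The number of zeros of $\det(\zeta-H_P-t\mathcal E)$ inside $\Gamma$ does not depend on $t$, and it equals one at $t=0$. Hence $\Pi B\Pi$ has exactly one eigenvalue inside $\Gamma$, counted with multiplicity. On each $\mathcal D_j$, its resolvent on $\mathbf 1^\perp$ is

$$\mathcal R=\tilde R+(P+\tilde RYP)\,\Sigma^{-1}\,(P+PY\tilde R).$$

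The two outer factors have norm at most $2$, and $g^2\|\tilde R\|_{\rm HS}^2\lesssim g^2N\|R\|^2\lesssim k^{-8/9}$. Using $g^2\asymp E_0^2/L$ and (30), we conclude that

$$\sum_j\sup_{\mathcal D_j}g^2\|\mathcal R\|_{\rm HS}^2=o(1). \tag{31}$$

*Step 5: restoring the shortcuts.* With the first two determinants taken on $\mathbf 1^\perp$,

$$\det(z-\Pi A\Pi)=\det(z-\Pi B\Pi)\,h(z),\qquad h(z)=\det\big(I-W\mathcal R(z)\big).$$

Conditionally on the cuts and $b$, Lemma (a), (14) and (31) show that $\sup_\Gamma|h-1|\to0$ in probability. By Rouché's theorem, w.h.p. $A$ has exactly one nontrivial eigenvalue with real part at least $x_0$, counted with multiplicity. The nontrivial spectrum is invariant under conjugation, so this eigenvalue is real.

Finally, the estimates at scale $j=0$ also hold near the circle $|\zeta-\nu_1|=1/(4\mu)$. The same argument places the eigenvalue inside this circle. It therefore equals $t_0+o(1)<k$ and differs from the trivial eigenvalue. This proves Theorem 3. ∎

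In summary, a real mean field spectrum conceals a transition in the way directed small worlds relax. For fixed $q\in(0,1)$,

$$P_{\rm osc}\to\begin{cases}0,&(\log N)^{C_0}\le k\ll N^{3/5},\\ 1-\sqrt{(2-q)/(3-q)},&N^{3/5}\ll k\ll N.\end{cases}$$

The dependence on the randomness need not be monotone. For $k\asymp N^\gamma$ with $1/2<\gamma<3/5$,

$$P_{\rm osc}\to\begin{cases}0,&q\ll N^{-1-\gamma},\\ 1-\sqrt{2/3}\approx0.18,&N^{-1-\gamma}\ll q\ll N^{5\gamma-3},\\ 0,&N^{5\gamma-3}\ll q\le q_* .\end{cases}$$

The first line holds because w.h.p. no edge is cut. In the oscillatory regime the frequency is of order $g$, far below the decay rate, so the oscillation appears as a slow periodic change of the normalized pattern.

Our results do not cover the crossovers $\kappa\asymp1$ and $M\asymp1$, or the limit $q\to1$. For $\kappa\to\infty$, they also leave open the cases $qk<\log N$ and $k<(\log N)^{C_0}$, including bounded degree. The expansion (10) needs only independent rows and a covariance bound, so it may also be useful for networks rewired from lattices in two or three dimensions, where mean field levels have higher multiplicities.

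---

[1] D. J. Watts and S. H. Strogatz, Nature **393**, 440 (1998).

[2] C. Grabow, S. Grosskinsky, and M. Timme, Phys. Rev. Lett. **108**, 218701 (2012); arXiv:1112.1728.

[3] C. Grabow, S. Grosskinsky, J. Kurths, and M. Timme, Phys. Rev. E **91**, 052815 (2015).

[4] M. Barahona and L. M. Pecora, Phys. Rev. Lett. **89**, 054101 (2002).

[5] R. Monasson, Eur. Phys. J. B **12**, 555 (1999).

[6] G. Meunier and S. O'Rourke, arXiv:2607.28817 (2026).

[7] S. Chakraborty and K. Luh, arXiv:2612.22704 (2026).

[8] N. Hatano and D. R. Nelson, Phys. Rev. Lett. **77**, 570 (1996); I. Goldsheid and S. Sodin, Ann. Appl. Probab. **28**, 3075 (2018).

[9] F. Benaych-Georges and J. Rochet, Probab. Theory Relat. Fields **165**, 313 (2016).

[10] A. Edelman, J. Multivariate Anal. **60**, 203 (1997).

[11] C. Bordenave, D. Chafaï, and D. García-Zelada, Probab. Theory Relat. Fields **182**, 1163 (2022).

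[12] W. Hoeffding, J. Am. Stat. Assoc. **58**, 13 (1963), Theorem 4.

[13] D. L. Burkholder, Ann. Probab. **1**, 19 (1973), Theorem 21.1.

[14] L. Dumaz and C. Labbé, Probab. Theory Relat. Fields **176**, 353 (2020); arXiv:1711.04700.

[15] J. A. Tropp, arXiv:1506.04711 (2015), Theorem I.

[16] A. I. Sakhanenko, Trudy Inst. Mat. (Novosibirsk) **3**, 4 (1984).
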